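# Second-Order Multidimensional ICA: Finite-Sample Performance and Sharp Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multidimensional components of a piecewise stationary mixture can be separated by joint block diagonalization (JBD) of sample covariance matrices. Lahat, Cardoso and Messer obtained a closed-form mean square error (MSE) for this estimator from a first-order expansion. We replace the expansion by a finite-sample theorem for the global minimizer of their contrast, with the output set to zero on degenerate data. For independent components that are exchangeable within each domain, the MSE conditional on the unordered source samples equals the closed form, evaluated at the realized covariances, up to an explicit remainder. The realized covariances must be identifiable, but no moment and no bound on a condition number is assumed. We then determine when the formula gives the unconditional MSE of a fixed identifiable model with independent samples, identically distributed within domains. If $k$ domains must be deleted to lose identifiability, moments of order $2+2/k$ suffice. For every block pattern and every $k$, there is a model in which no equivariant estimator based on the same covariance matrices can lower this order. The order is exact in every model with one-dimensional components. Over all identifiable models, four moments are necessary and sufficient for the leading term, and six for an $O(T^{-2})$ remainder with $T$ samples. Finally, a simple weighting of the samples restores the leading term under finite variances alone.

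**Index Terms**—Blind source separation, finite-sample analysis, heavy tails, joint block diagonalization, multidimensional independent component analysis.

## I. INTRODUCTION

Multidimensional independent component analysis (ICA) starts from $T$ observations of an $m\times1$ vector
$$x(t)=As(t)=\sum_{i=1}^n A_is_i(t),\qquad 1\le t\le T. \tag{1}$$
The matrix $A=[A_1,\dots,A_n]$ is invertible, $n\ge2$, and the sources $s_i$, of dimensions $m_i$, are mutually independent. The goal is to recover the components $x_i(t)=A_is_i(t)$, which do not depend on the bases chosen in the source subspaces [2]. The model arises, for instance, in fetal electrocardiography [3] and in image analysis [4].

Pham and Cardoso [5] derived the Gaussian likelihood of piecewise stationary one-dimensional sources. Lahat, Cardoso and Messer [1] extended it to (1), where it becomes a JBD criterion. Their main result is an expression
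$$\mathrm{MSE}_i=M_i/T+O(T^{-2}), \tag{2}$$
in which $M_i$ depends on the source laws only through their covariances and corresponds to the Gaussian Cramér–Rao bound. They state it for non-Gaussian data as well. The derivation supposes that the estimate is close to the truth, does not control the expectation of the neglected terms, and treats the error as independent of the observed power.

The invertibility of the Fisher information matrix (FIM), postulated in [1], was characterized in [6]. Related first-order analyses appear in [7]–[9]. In particular, [9] shows that the small-error performance of Gaussian quasi-likelihood separation depends only on second-order statistics. For one-dimensional Gaussian sources, [10] gives limit theorems for a joint diagonalization method. For such sources with variances in a bounded range, [11] gives finite-sample bounds that are optimal up to constants, with a much better dependence on the dimension than ours. Deterministic error bounds for JBD are proved in [13], on the basis of [12]; they do not identify the constant $M_i$. Heavy-tailed ICA has been treated with other estimators and criteria [14]–[16]. We know of no finite-sample form of (2), and of no result on the moments that it requires.

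In this paper, we strengthen (2) in three ways.

1. Theorem 1 is a finite-sample, conditional version of (2) that needs exchangeability but no moments. It concerns the global minimizer and does not require the dimensions $m_i$ as input. Its remainder involves the realized covariances only through their total power and an identifiability gap.
2. Theorems 2 and 3 give the moment thresholds stated in the abstract. In particular, read as a statement on the actual MSE, (2) is false under finite variances alone.
3. Theorem 4 shows that, after a weighting of the samples, the leading term of (2) holds in every fixed identifiable model with finite variances and independent samples, identically distributed within domains.

Section II defines the model and the estimator. Section III contains the finite-sample analysis. Section IV discusses identifiability, and Section V the moment conditions. The longer proofs are in the appendices.

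We use the following notation. The Frobenius norm is $\|\cdot\|$, and $\top$ is transposition without conjugation. The block-diagonal part of $X$ is $\operatorname{bdiag}X$, and $\operatorname{off}X=X-\operatorname{bdiag}X$. We call $X$ *off-diagonal* if $\operatorname{bdiag}X=0$. We write $[X,Y]=XY-YX$ and $\mathbb E\{\xi;\mathcal A\}=\mathbb E\{\xi1_{\mathcal A}\}$. Positive constants $c,C$ may change from line to line. They are absolute in Section III and Appendices A and B, and may depend on the fixed model elsewhere.

## II. MODEL AND CONTRAST FUNCTION

### A. Piecewise Stationary Model

The record is divided into domains $\mathcal D_1,\dots,\mathcal D_Q$ of sizes $n_q\ge4$. Put
$$w_q=n_q/T,\qquad w=\min_qw_q,\qquad \langle Y_q\rangle=\sum_qw_qY_q .$$
Families $Y=(Y_q)$ of matrices carry the product $(Y,Y')=\langle\operatorname{tr}Y_q^\top Y_q'\rangle$ and the norm $\|Y\|^2=\langle\|Y_q\|^2\rangle$. We use two sets of assumptions, of which the second implies the first.

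**(E)** The records $s_1(\cdot),\dots,s_n(\cdot)$ are independent. The law of each, with at most one exception, is invariant under permutations of time within the domains.

**(I)** The vectors $s_i(t)$ have zero mean and are independent over $i$ and $t$. Their laws depend only on $i$ and on the domain, and $s(t)$ has covariance $R_q^\star\succ0$ in $\mathcal D_q$. These laws, $A$ and the $w_q$ are fixed, and $T\to\infty$ through values for which all $w_qT$ are integers.

### B. Contrast Function and Estimator

JBD is equivariant, so we work in source coordinates. The true separating projectors are then the coordinate projectors $P_i$, and $x_i=AP_is$. Define
$$S_q=\frac1{n_q}\sum_{t\in\mathcal D_q}s(t)s(t)^\top,\qquad R_q=\operatorname{bdiag}S_q .$$
We call $R_q$, with blocks $R_{q,i}$, the *realized* covariance. The realized total power is $\sigma^2=\operatorname{tr}\{A\langle R_q\rangle A^\top\}$.

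A *decomposition* is a family of nonzero matrices $\tilde P_i$ with $\tilde P_i\tilde P_j=\delta_{ij}\tilde P_i$ and $\sum_i\tilde P_i=I$. The contrast of [1, (16)] is
$$\mathcal C(\tilde P)=\Big\langle D\Big(S_q,\sum_i\tilde P_iS_q\tilde P_i^\top\Big)\Big\rangle=\frac12\Big\langle\log\frac{\det\sum_i\tilde P_iS_q\tilde P_i^\top}{\det S_q}\Big\rangle, \tag{3}$$
where $D(B,B')$ is the Kullback–Leibler divergence between $\mathcal N(0,B)$ and $\mathcal N(0,B')$.

The *JBD estimator* $\hat P$ minimizes (3), either over the decompositions with ranks $m_1,\dots,m_n$, as in [1], or over all decompositions with $n$ terms. Our results hold for both choices.

An MSE requires an output for every data set, whereas (3) may be undefined, for example with discrete sources. We therefore set all $\hat P_i=0$ unless every $S_q\succ0$, the minimizer exists and is unique up to order, and
$$\hat P_i\langle S_q\rangle\hat P_i^\top\preceq4\langle S_q\rangle\quad\text{for all }i. \tag{4}$$
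This convention is equivariant and uses only the observations. The squared error of component $i$ is
$$L_i=\frac1T\sum_t|\hat x_i(t)-x_i(t)|^2=\operatorname{tr}\{A(\hat P_i-P_i)\langle S_q\rangle(\hat P_i-P_i)^\top A^\top\}.$$
The MSE of [1] is $\mathbb EL_i$ divided by a constant, the expected power of $x_i$. Since $S_q\preceq nR_q$, we always have
$$L_i\le10n\sigma^2. \tag{5}$$

## III. FINITE-SAMPLE ERROR ANALYSIS

We first define the gap. We then linearize the global minimizer deterministically, and finally average over the order of the samples. Throughout this section, $R_q\succ0$.

### A. Error Coordinates and the Gap

For an $m\times m$ matrix $X$, put $X^{(q)}=R_q^{-1/2}XR_q^{1/2}$ and
$$N(X)=\langle\|X^{(q)}\|^2\rangle,\qquad F(X)=\tfrac12\langle\|X^{(q)}-X^{(q)\top}\|^2\rangle=N(X)-\operatorname{tr}X^2 .$$
Estimated projectors are labeled so as to minimize $\sum_iN(\hat P_i-P_i)$. Define the *gap* $\gamma$ and the radius $\rho$ by
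$$\gamma=\min\Big\{\frac{F(X)}{N(X)}:\ X\ne0,\ \operatorname{tr}(XP_i)=0\ \ \forall i\Big\},\qquad\rho=\sqrt{\gamma w}. \tag{6}$$
A matrix with a single nonzero off-diagonal block shows that $\gamma\le1$. The kernel of $F$ is, up to transposition, the linear space used in [12]. The gap is a normalized version of the two moduli of [13], invariant under changes of basis within the sources.

For off-diagonal $E$, let $JE$ be the family $(E^{(q)}+E^{(q)\top})_q$. The Gaussian FIM per sample is the quadratic form
$$H(E)=\tfrac12\|JE\|^2=N(E)+\operatorname{tr}E^2 .$$
Both $H$ and $N$ split over the pairs $i<j$. The contribution of a pair to $H$ is $F(P_iEP_j-P_jEP_i)$. Hence
$$\gamma N(E)\le\|JE\|^2,\qquad \rho\max_q\|E^{(q)}\|\le\|JE\|. \tag{7}$$

### B. Influence Function

The errors are driven by the empirical correlations between components,
$$Z_q=R_q^{-1/2}S_qR_q^{-1/2}-I,\qquad z=\|Z\|.$$
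Let $\gamma>0$, and let $\Pi$ be the orthogonal projector onto the range of $J$. Define the off-diagonal matrix $E^\circ$ by $JE^\circ=\Pi Z$. This is the first-order error of [1], computed at the realized covariances.

**Proposition 1.** *Let $\gamma>0$ and $z\le c\rho$. Among all decompositions with at least $n$ terms, $\mathcal C$ has exactly one minimizer up to order. It satisfies (4) and has the form $\hat P_i=e^EP_ie^{-E}$, with $E$ off-diagonal and*
$$\|JE\|\le2z,\qquad\|J(E-E^\circ)\|\le Cz^2/\rho. \tag{8}$$

The proof is in Appendix A. The power of $\gamma$ in the hypothesis cannot be improved. To see this, take two equal domains with $S_1=I$ and $S_2=\left(\begin{smallmatrix}1+a&\zeta\\ \zeta&1-a\end{smallmatrix}\right)$, where $a,\zeta>0$ are small. Then $\gamma\asymp a^2$ and $z\asymp\zeta$. The minimizer is rotated by $\frac12\arctan(\zeta/a)$, which is small only when $z/\sqrt\gamma$ is small.

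### C. Mean Square Error

The first-order part of $\hat P_i-P_i$ is $[E^\circ,P_i]$, so the leading part of $L_i$ is
$$f_2(Z)=\operatorname{tr}\{A[E^\circ,P_i]\langle R_q\rangle[E^\circ,P_i]^\top A^\top\}.$$
Call a random $Z$ *standard* if the entries in the upper off-diagonal blocks of the $Z_q$ are centered and uncorrelated, with variance $1/n_q$. Such a $Z$ has variance $2/T$ in every unit direction. Thus $E^\circ$ has covariance $H^{-1}/T$, and different pairs are uncorrelated. Block inversion gives $\operatorname{Cov}(\operatorname{vec}E^\circ_{ij})=K_{ij}/T$, where
$$K_{ij}=\big(\langle R_{q,j}\otimes R_{q,i}^{-1}\rangle-\langle R_{q,j}^{-1}\otimes R_{q,i}\rangle^{-1}\big)^{-1}.$$
Consequently, $\mathbb Ef_2(Z)=M_i(R)/T$ for standard $Z$, with
$$M_i(R)=\sum_{j\ne i}\Big(\operatorname{tr}\{(\langle R_{q,j}\rangle\otimes A_i^\top A_i)K_{ij}\}+\operatorname{tr}\{(\langle R_{q,i}\rangle\otimes A_j^\top A_j)K_{ji}\}\Big). \tag{9}$$
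At $R=R^\star$, this is the closed form [1, (47)] in source coordinates.

Let $\mathcal G$ be the $\sigma$-field generated by the unordered samples of each source in each domain. It determines $R$, $\gamma$ and $\sigma^2$. It also determines the following quantities, in which $h_i(t)=|R_{q,i}^{-1/2}s_i(t)|^2/n_q$ is the leverage of sample $t\in\mathcal D_q$:
$$\lambda_{q,i}=\sum_{t\in\mathcal D_q}h_i(t)^{3/2},\qquad\mu_{q,i}=\frac1{n_q}\sum_{t\in\mathcal D_q}R_{q,i}^{-1/2}s_i(t),$$
$$\ell_{q,i}=\frac{\lambda_{q,i}}{\sqrt{n_q}}+|\mu_{q,i}|^2,\qquad\theta=\max_{q,\ i\ne j}\ell_{q,i}\ell_{q,j}.$$
The leverages lie in $[0,1]$ and sum to $m_i$ in each domain. Therefore $n_q^{-1/2}\le\lambda_{q,i}\le m_i$.

**Theorem 1.** *Assume (E). On the event that all $R_q\succ0$ and $\gamma>0$,*
$$\Big|\mathbb E\{L_i\mid\mathcal G\}-\frac{M_i(R)}T\Big|\le Cm^6Q\,\frac{\sigma^2\theta}{(\gamma w)^2}. \tag{10}$$
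*Suppose in addition that the sample mean of each domain has been subtracted from the data, that $0<\delta<1$, and that $T\gamma w\ge CQm^2/\delta$. Then, with conditional probability at least $1-\delta$, Proposition 1 applies and*
$$\sqrt T\,\|J(E-E^\circ)\|\le\frac{CQm^2}{\delta\sqrt{T\gamma w}}. \tag{11}$$

The proof is in Appendix B. To read these bounds, fix $m$, $Q$ and $w$.

If the leverages and $|\mu_{q,i}|^2$ are $O(1/T)$, the remainder in (10) is $O(\sigma^2/(T\gamma)^2)$, however ill-conditioned $A$ and the $R_q$ are.

For centered data, $\theta\le m^2/(wT)$ whatever the laws. Moreover, $\theta=o(1/T)$ if the maximal leverages of all sources but one tend to zero. With a gap bounded below, the remainder is then $o(\sigma^2/T)$, even if the remaining source has Cauchy tails or is deterministic.

Bound (11) holds even when all sources have infinite variance. It says that every linear functional of $E$ agrees with its linearization up to a fraction $O((T\gamma)^{-1/2})$ of the standard deviation predicted by $H^{-1}/T$.

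## IV. IDENTIFIABILITY

### A. Positivity of the Gap

We have $F(X)=0$ exactly when all $XR_q$ are symmetric. This condition splits into diagonal blocks and off-diagonal pairs.

A diagonal block of such an $X$ is similar to a symmetric matrix. If it is not scalar, its spectral projectors reduce the family $(R_{q,i})_q$. Conversely, any reduction gives such a block. The off-diagonal pairs correspond to the kernel of $H$, by the sign change used for (7).

Thus $\gamma>0$ if and only if all blocks are JBD-irreducible and the FIM is invertible. These are the hypotheses of [1]; see also [6], [12]. We call such covariances *identifiable*. The property does not depend on the weights. For one-dimensional sources, it means that no two variance profiles are proportional.

### B. Redundancy

**Property 1.** *If some domains of total weight $\omega$ have gap $\gamma'$, with their weights renormalized, then $\gamma\ge\omega\gamma'/2$, whatever the positive definite covariances in the other domains.*

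*Proof:* Let $F',N'$ be the forms of the subfamily. For $X$ as in (6),
$$F\ge\omega F'\ge\omega\gamma'N'\ge\omega\gamma'\operatorname{tr}X^2=\omega\gamma'(N-F).$$
Since $\omega\gamma'\le1$, the claim follows. ∎

The *redundancy* $k$ of an identifiable $R^\star$ is the least number of domains whose deletion leaves a zero gap. It plays the role of a breakdown point. One domain alone has zero gap, so $1\le k\le Q-1$.

Three generic domains are identifiable. Indeed, this is a full-rank condition with polynomial entries. It holds for the triple consisting of $I$, a positive diagonal matrix with distinct entries, and $I+\operatorname{bdiag}(\mathbf{11}^\top)$. Two domains can always be jointly diagonalized. Hence, generically, $k=Q-2$ if some $m_i>1$, while $k=Q-1$ if all $m_i=1$.

## V. MOMENT CONDITIONS FOR NON-GAUSSIAN DATA

### A. Sufficient Conditions

Averaging (10) gives the following result, proved in Appendix C.

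**Theorem 2.** *Assume (I), with $R^\star$ identifiable of redundancy $k$, and with finite moments of order $p>2$. Then*
$$\mathbb EL_i=\frac{M_i(R^\star)}T+O\big(T^{-\min(2,\,p/2)}\big)+o\big(T^{-k(p/2-1)}\big). \tag{12}$$
*In particular, $T\,\mathbb EL_i\to M_i(R^\star)$ if $p\ge2+2/k$. The remainder is $O(T^{-2})$ if $p\ge\max(4,\,2+4/k)$.*

With five generic domains, as in the simulations of [1], moments of order $8/3$ suffice for the leading term.

Cutting every domain into $K$ equal pieces multiplies $k$ by $K$ and leaves $M_i(R^\star)$ unchanged. Any $p>2$ is therefore sufficient after a fixed refinement with $K\ge2/(p-2)$.

### B. Necessary Conditions

The last term of (12) has a simple cause. One outlier of energy comparable to $T$ in each of $k$ domains can make the realized covariances nearly non-identifiable.

A *second-order equivariant estimator* is a measurable map from the $Q$ sample covariances to an unordered family of $n$ matrices $\hat P_i$, such that replacing every $S_q$ by $GS_qG^\top$ gives the family $G\hat P_iG^{-1}$. The JBD estimator is one.

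**Theorem 3.** *The following holds for every identifiable $R^\star$ with one-dimensional sources, where $k$ is its redundancy. For every block pattern and every $k\ge1$, it also holds for some identifiable $R^\star$ with redundancy $k$ and $Q=4k$.*

*Given $p\ge2$ and $\varepsilon>0$, there are sources satisfying (I), with covariances $R^\star$ and finite moments of order $p$, such that every second-order equivariant estimator, under any labeling, obeys*
$$\sum_i\mathbb EL_i\ge T^{-k(p/2-1)-\varepsilon} \tag{13}$$
*for infinitely many $T$. If $p>2$, the JBD estimator also obeys, for infinitely many $T$,*
$$\sum_i\Big(\mathbb EL_i-\frac{M_i(R^\star)}T\Big)\ge T^{-k(p/2-1)-\varepsilon}-CT^{-\min(2,\,p/2)}. \tag{14}$$

The proof is in Appendix D. For $2\le p<2+2/k$ and small $\varepsilon$, (13) makes $T\sum_i\mathbb EL_i$ unbounded. Taking $k=1$ in (12)–(14) gives the following.

**Corollary 1.** *Fix a block pattern and $p\ge2$. Consider all identifiable models satisfying (I) with finite moments of order $p$. The JBD estimator satisfies $T\,\mathbb EL_i\to M_i(R^\star)$ for every $i$ in all these models if and only if $p\ge4$. It satisfies $\mathbb EL_i=M_i(R^\star)/T+O(T^{-2})$ in all of them if and only if $p\ge6$.*

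### C. Finite Variance Suffices After Weighting

To escape Theorem 3, we change the statistics. Apply the JBD estimator, including the convention (4), to the matrices
$$\frac1{n_q}\sum_{t\in\mathcal D_q}\frac{x(t)x(t)^\top}{1+|x(t)|^2/\tau^2},\qquad\tau=T^{1/3}. \tag{15}$$
Then apply the resulting projectors to the original $x(t)$.

Shrinking large samples is a standard device in robust covariance estimation; see, e.g., [20]. Here it makes the sources dependent, and the bias in the diagonal blocks may decay arbitrarily slowly. However, the bias in the off-diagonal blocks is only $O(\tau^{-2})$, and this is enough.

**Theorem 4.** *Assume (I), with $R^\star$ identifiable. With no moment assumption beyond the second, the estimator based on (15) satisfies $T\,\mathbb EL_i\to M_i(R^\star)$ for every $i$.*

The proof is in Appendix E.

## VI. CONCLUSION

Under exchangeability, the closed form of [1] describes the conditional MSE of the global JBD estimator in finite samples, provided that it is evaluated at the realized covariances and that these are identifiable. Moments are needed only to pass to population covariances. Their number is governed by the redundancy of the domains, and weighting reduces it to two.

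We have not optimized the factor $m^6Q$ in (10), and we do not address the computation of the global minimizer. For a particular model with multidimensional components, fewer than $2+2/k$ moments may suffice. Theorem 3 shows that no smaller order works for all models with that pattern and redundancy.

## APPENDIX A: LINEARIZATION OF THE GLOBAL MINIMIZER

This appendix proves Proposition 1.

**Property A.1.** *If $B,B'\succ0$, $\|B-I\|\le1/2$ and $D(B,B')\le c$, then $\|B-B'\|^2\le CD(B,B')$.*

*Proof:* We have $2D=\sum(a-1-\log a)$ over the eigenvalues $a$ of $B'^{-1}B$. For small $c$, these lie in $[1/2,2]$. Hence $\|B^{-1/2}B'B^{-1/2}-I\|^2=\sum(1/a-1)^2\le CD$. ∎

For off-diagonal $E$, put $Y=JE$ and
$$W_q=e^{-E^{(q)}}(I+Z_q)e^{-E^{(q)\top}}-I .$$
The contrast of $(e^EP_ie^{-E})_i$ is $\langle D(I+W_q,I+\operatorname{bdiag}W_q)\rangle$. Differentiating $e^{-tE^{(q)}}e^{-tE^{(q)\top}}$ gives
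$$W_q=e^{-E^{(q)}}Z_qe^{-E^{(q)\top}}-\int_0^1e^{-tE^{(q)}}Y_qe^{-tE^{(q)\top}}dt .$$
For $\|E^{(q)}\|\le1$, it follows that
$$\|W_q-Z_q+Y_q\|\le C\|E^{(q)}\|(\|Y_q\|+\|Z_q\|). \tag{16}$$
There is no term $\|E^{(q)}\|^2$ in (16). This is why exponential coordinates give the optimal power of $\gamma$.

*Step 1: the estimating equations.* Replace $e^E$ by $e^E(I+tX)$ in the decomposition and differentiate (3) at $t=0$. At a minimizer, this gives
$$\langle\operatorname{tr}X^{(q)\top}V_q\rangle=0\ \text{ for all off-diagonal }X,\qquad V_q=(I+\operatorname{bdiag}W_q)^{-1}\operatorname{off}W_q. \tag{17}$$

In this step, allow $E$ and the symmetric off-diagonal $Z_q$ to be complex. Bounds (7) and (16) remain valid. Let $u=\|Y\|+\|Z\|<c_0\rho$, with $c_0$ small. Then
$$\|W-Z+Y\|\le Cu^2/\rho,\qquad\max_q\|W_q\|\le Cu/\sqrt w\le1/2 .$$
Since $\|V_q-\operatorname{off}W_q\|\le2\|W_q\|^2$, we have $\|V-\operatorname{off}W\|\le Cu^2/\sqrt w$. By (7),
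$$|\langle\operatorname{tr}X^{(q)\top}(V_q-\operatorname{off}W_q)\rangle|\le C\|JX\|u^2/\rho .$$
By symmetry of $W_q$, we also have $2\langle\operatorname{tr}X^{(q)\top}\operatorname{off}W_q\rangle=(JX,W)$. Hence (17) is equivalent to an equation in the range of $J$,
$$Y=\Pi Z+\Phi(Y,Z),\qquad\|\Phi(Y,Z)\|\le C_1u^2/\rho, \tag{18}$$
with $\Phi$ holomorphic.

Choose $c_1$ with $6c_1<c_0$ and $24C_1c_1\le1$. For $\|Z\|\le c_1\rho$ and $\|Y\|\le2c_1\rho$, Cauchy's estimate on discs of radius $3c_1\rho$ bounds the derivative of $\Phi$ in $Y$ by $12C_1c_1\le1/2$. The right side of the equation in (18) is thus a contraction of the ball $\|Y\|\le2c_1\rho$ into itself.

Its unique fixed point is a uniform limit of iterates. It is therefore holomorphic in $Z$, and real for real $Z$. From $\|Y\|\le z+(\|Y\|+z)/8$ we get $\|Y\|\le2z$. Then (18) gives (8) for this solution.

*Step 2: localization.* Return to real data, and let $z\le c\rho$. Then $S_q\succ0$ and
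$$\mathcal C(P)=-\tfrac12\langle\log\det(I+Z_q)\rangle\le z^2,$$
because $\operatorname{tr}Z_q=0$. Let $\tilde P$ have at least $n$ terms and $\mathcal C(\tilde P)\le z^2$. We show that it is close to $P$. As in [13], the idea is to round an approximate element of the kernel of $F$.

Put
$$\Sigma_q=\sum_i\tilde P_i^{(q)}(I+Z_q)\tilde P_i^{(q)\top},\qquad d_q^2=D(I+Z_q,\Sigma_q),\qquad e_q=d_q+\|Z_q\| .$$
Then $\langle e_q^2\rangle\le4z^2$ and $e_q\le2c$. Property A.1 gives $\|\Sigma_q-I\|\le Ce_q$.

Since $\tilde P_i^{(q)}\Sigma_q$ is symmetric, the matrices $O_{q,i}=\Sigma_q^{-1/2}\tilde P_i^{(q)}\Sigma_q^{1/2}$ are orthogonal projectors with mutually orthogonal ranges. We have
$$\tilde P_i^{(q)}-O_{q,i}=[\Sigma_q^{1/2}-I,O_{q,i}]\,\Sigma_q^{-1/2},$$
and $\sum_i\|[B,O_{q,i}]\|^2\le4\|B\|^2$ for every $B$. Therefore
$$\sum_i\|\tilde P_i^{(q)}-O_{q,i}\|^2\le Ce_q^2,\qquad\sum_iF(\tilde P_i)\le Cz^2 .$$

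Write $\tilde P_i=\sum_ja_{ij}P_j+X_i$, with $\operatorname{tr}(X_iP_j)=0$ for all $j$. As $F(X_i)=F(\tilde P_i)$, definition (6) gives $\sum_iN(X_i)\le Cz^2/\gamma$. Hence, for every $q$,
$$\sum_i\Big\|O_{q,i}-\sum_ja_{ij}P_j\Big\|^2\le Cz^2/\rho^2 .$$
Round each $a_{ij}$ to the nearest of $0$ and $1$, and call the resulting projectors $\bar P_i$. The eigenvalues of $O_{q,i}$ belong to $\{0,1\}$. By the Hoffman–Wielandt inequality, the total squared cost of rounding is at most $Cz^2/\rho^2$.

For small $c$, each $\bar P_i$ is thus within $1/4$ of $O_{q,i}$. So the $\bar P_i$ are nonzero and involve disjoint sets of the $P_j$. There are at least $n$ of them, hence exactly $n$, and after relabeling $\bar P_i=P_i$. We have shown that
$$\max_q\sum_i\|\tilde P_i^{(q)}-P_i\|^2\le Cz^2/\rho^2. \tag{19}$$

*Step 3: exponential coordinates.* The matrix $U=\sum_i\tilde P_iP_i$ satisfies $\tilde P_iU=UP_i$. By (19), $\eta=\max_q\|U^{(q)}-I\|\le Cz/\rho$. On off-diagonal matrices, consider the map
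$$E\mapsto E+\operatorname{off}(e^{-E}U)=\operatorname{off}\big(e^{-E}-I+E+e^{-E}(U-I)\big).$$
It commutes with $X\mapsto X^{(q)}$. It maps the ball $\max_q\|E^{(q)}\|\le2\eta$ into itself, with Lipschitz constant $C\eta<1$. At its fixed point, $e^{-E}U$ is block diagonal and invertible. Hence $\tilde P_i=e^EP_ie^{-E}$.

For this $E$, Property A.1 gives $\|\operatorname{off}W_q\|\le Cd_q$. Taking off-diagonal parts in (16),
$$\|Y_q\|\le Cd_q+\|Z_q\|+\tfrac12(\|Y_q\|+\|Z_q\|).$$
Therefore $\|JE\|\le C_2z$.

*Step 4: conclusion.* All decompositions with at least $n$ terms and contrast at most $\mathcal C(P)$ come, up to order, from the compact ball $\|JE\|\le C_2z$. A global minimizer therefore exists. Every minimizer solves (17), so it is the solution of Step 1 if $c\le c_1/2$ and $C_2c\le2c_1$.

Finally, $\hat P_i^{(q)}$ is within $Cc$ of $P_i$, and $\|Z_q\|\le c$. For small $c$, this gives $\hat P_iS_q\hat P_i^\top\preceq4S_q$ for each $q$, and thus (4). It also shows that our labeling is the one fixed in Section III-A, since $N(P_i-P_j)\ge2$ for $i\ne j$. ∎

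## APPENDIX B: THE CONDITIONAL MEAN SQUARE ERROR

This appendix proves Theorem 1. All expectations are conditional on $\mathcal G$.

A common permutation of all sources within a domain leaves $S_q$ unchanged. Under (E), we may therefore suppose that every source, including the exceptional one, is put in an independent uniformly random order in each domain. The next calculation follows Pitman's method for the permutation moments of a correlation coefficient [17].

**Property B.1.** *Let $\zeta_\alpha,\zeta_\beta,\zeta_\chi$ be entries of upper off-diagonal blocks of the matrices $Z_q$, with $\zeta_\alpha$ in domain $q$. Then*
$$|\mathbb E\zeta_\alpha\zeta_\beta-\delta_{\alpha\beta}/n_q|+|\mathbb E\zeta_\alpha\zeta_\beta\zeta_\chi|+\mathbb E\zeta_\alpha^4\le C\theta .$$

*Proof:* Write $\nu=n_q$. The matrix with rows $s_i(t)^\top(\nu R_{q,i})^{-1/2}$ has orthonormal columns. An entry of block $(i,j)$ is the inner product of one such column for source $i$ and one for source $j$. After centering these columns, it reads
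$$\zeta=\zeta'+b,\qquad\zeta'=\sum_tu(\pi_it)\,v(\pi_jt).$$
Here $\pi_i,\pi_j$ are the random permutations, and $b$ is the product of an entry of $\mu_{q,i}$ and an entry of $\mu_{q,j}$. The centered column $u$ satisfies $\sum u^2\le1$ and $\sum u^4\le\sum|u|^3\le8\lambda_{q,i}$, and similarly for $v$. Since $\ell_{q,i}\ge1/\nu$,
$$|b|\le\min(1,\sqrt\theta),\qquad\max\{\nu^{-2},\ |\mu_{q,i}|^2/\nu,\ \lambda_{q,i}\lambda_{q,j}/\nu\}\le\theta. \tag{20}$$
A product of variables $\zeta'$ has mean zero if some permutation occurs in exactly one factor.

*Second moments.* Let $\Gamma=I-\mathbf{11}^\top/\nu$. For centered vectors,
$$\mathbb E\,u_1(\pi t)u_2(\pi t')=(u_1^\top u_2)\,\Gamma_{tt'}/(\nu-1).$$
Two entries from the same block and domain thus satisfy
$$\mathbb E\zeta_1'\zeta_2'=(u_1^\top u_2)(v_1^\top v_2)/(\nu-1). \tag{21}$$
All other covariances vanish. The centered columns of source $i$ have Gram matrix $I-\mu_{q,i}\mu_{q,i}^\top$, so (20) gives the first bound.

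*Third moments.* The mean of $\zeta_1'\zeta_2'\zeta_3'$ vanishes unless the three pairs lie in one domain and either form a triangle or coincide. A triangle gives at most $\operatorname{tr}\Gamma^3/(\nu-1)^3=(\nu-1)^{-2}$ in modulus.

For coinciding pairs, $\mathbb E\,u_1(\pi t)u_2(\pi t')u_3(\pi t'')$ equals $\sum u_1u_2u_3$ multiplied by
$$\frac1\nu,\qquad\frac{-1}{\nu(\nu-1)},\qquad\text{or}\qquad\frac2{\nu(\nu-1)(\nu-2)},$$
according as the indices take one, two or three values. The squares of these factors sum over $(t,t',t'')$ to $\nu/((\nu-1)(\nu-2))$. Hölder's inequality gives the bound $C\lambda_{q,i}\lambda_{q,j}/\nu$. The terms containing $b$ are $O(\theta)$ by (20) and (21).

*Fourth moments.* Group the index quadruples in $\mathbb E\zeta'^4$ by their pattern of equalities. A pattern with $r$ classes contributes
$$\frac{a(u)\,a(v)}{\nu(\nu-1)\cdots(\nu-r+1)},$$
where $a(u)$ is the sum of $u(t_1)\cdots u(t_4)$ over that pattern. For $r=1$, this is at most $C\lambda_{q,i}\lambda_{q,j}/\nu$. For $r\ge2$, it is $O(\nu^{-2})$, because $a(u)$ is a fixed polynomial in the power sums $\sum u^l$, $l\le4$, all of modulus at most one. Finally, $b^4\le\theta$. ∎

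Now fix $R$. For complex $Z$ with $\|Z\|\le c_1\rho$, let $E$ be the solution of (18), and put $\Delta=e^EP_ie^{-E}-P_i$. The function
$$f(Z)=\big\langle\operatorname{tr}\{AR_q^{1/2}\Delta^{(q)}(I+Z_q)\Delta^{(q)\top}R_q^{1/2}A^\top\}\big\rangle$$
is holomorphic and, by (7), bounded by $C\sigma^2$. Its homogeneous expansion is $f_2+f_3+\cdots$, with $f_2$ as in Section III-C. Cauchy's estimate gives
$$|f_l(Z)|\le C\sigma^2\big(z/(c_1\rho)\big)^l. \tag{22}$$

For $z\le c\rho$, Proposition 1 gives $L_i=f(Z)$, and we sum (22) over $l\ge4$. For $z>c\rho$, we use (5) and (22) with $l=2,3$. In both cases,
$$|L_i-f_2(Z)-f_3(Z)|\le Cn\sigma^2z^4/\rho^4 .$$

The variables $\sqrt{2w_q}\,\zeta_\alpha$ are orthonormal coordinates of $Z$, and the factors $\sqrt{2w_q}$ sum over $\alpha$ to at most $m^2\sqrt Q$. By polarization, the symmetric coefficient tensor of $f_l$, for $l=2,3$, has entries of modulus at most $C\sigma^2\rho^{-l}$. Property B.1 then yields
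$$\Big|\mathbb Ef_2-\frac{M_i(R)}T\Big|\le\frac{Cm^4Q\sigma^2\theta}{\rho^2},\qquad|\mathbb Ef_3|\le\frac{Cm^6Q^{3/2}\sigma^2\theta}{\rho^3},\qquad\mathbb Ez^4\le Cm^4\theta .$$
Since $n\le m$ and $1\le\sqrt Q\le1/\rho$, this proves (10).

Centering preserves (E) and makes all $\mu_{q,i}$ zero. Then (21) gives $\mathbb Ez^2\le2Qm^2/T$. Markov's inequality and (8) prove (11). ∎

## APPENDIX C: SUFFICIENCY OF THE MOMENT CONDITION

This appendix proves Theorem 2. Put $\delta R_q=R_q-R_q^\star$ and $b=\min(2,p/2)>1$.

Call a domain *deviant* if $\|\delta R_q\|>\delta_1$. Let $\mathcal A\in\mathcal G$ be the event that all $R_q\succeq R_q^\star/2$ and that fewer than $k$ domains are deviant. The gap is continuous in the covariances. By Property 1 and the definition of $k$, for any sufficiently small $\delta_1$ there is $\gamma_0>0$ such that $\gamma\ge\gamma_0$ on $\mathcal A$.

*Step 1: the complement of $\mathcal A$.* We use the Fuk–Nagaev truncation [18]. An entry of $n_q\delta R_q$ is a sum of $\nu=n_q$ independent copies of a centered variable $\xi$ with $\mathbb E|\xi|^{p/2}<\infty$.

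Fix an integer $j$. For $x\ge c\nu$, truncate the summands at $y=x/(4j)$. For large $\nu$, the truncated sum has mean at most $C\nu y^{1-b}\le x/2$ in modulus. Its variance is at most $C\nu y^{2-b}$. Bennett's inequality gives
$$\mathbb P\Big\{\Big|\sum_t\xi_t\Big|>x\Big\}\le\nu\,\mathbb P\{|\xi|>x/(4j)\}+C_j(\nu x^{-b})^j .$$
Integrate over $x$, take $j$ large, and use $\mathbb E\{|\xi|;|\xi|>c\nu\}=o(\nu^{1-p/2})$. This gives
$$\mathbb E\{1+\|\delta R_q\|;\ q\text{ is deviant}\}=o(T^{1-p/2}). \tag{23}$$

Truncation at a fixed level and Hoeffding's inequality show that $R_q\succeq R_q^\star/2$ fails with probability $O(e^{-cT})$. This remains true if one sample is omitted from the sum, which can only decrease $R_q$. By independence, the expectation of $\sigma^2$ on this failure event is also $O(e^{-cT})$.

The domains are independent, and $\sigma^2\le C\prod_q(1+\|\delta R_q\|)$. A union bound over sets of $k$ domains, with (5) and (23), gives
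$$\mathbb E\{L_i;\mathcal A^c\}=o(T^{-k(p/2-1)}). \tag{24}$$

*Step 2: the remainder in (10).* Let $r=\min(p,3)$ and $\mathcal B=\{R_{q,i}\succeq R^\star_{q,i}/2\}$, and fix $t\in\mathcal D_q$. On $\mathcal B$, we have $h_i(t')\le\min(1,C|s_i(t')|^2/\nu)$. Thus $h_i(t')^{3/2}\le C(|s_i(t')|^2/\nu)^a$ for both $a=r/2$ and $a=r/2-1$.

Use the second exponent in the product $|s_i(t)|^2h_i(t)^{3/2}$, and the first in all other terms. This gives
$$\mathbb E\{(1+|s_i(t)|^2)\lambda_{q,i};\mathcal B\}\le C\nu^{1-r/2}.$$
On $\mathcal B$, we also have $|\mu_{q,i}|\le\nu^{-1/2}+C|\sum_{t'\ne t}s_i(t')|/\nu$. Hence $\mathbb E\{(1+|s_i(t)|^2)|\mu_{q,i}|^2;\mathcal B\}\le C/\nu$. Together,
$$\mathbb E\{(1+|s_i(t)|^2)\ell_{q,i};\mathcal B\}\le C\nu^{(1-r)/2}.$$
Bound $\theta$ by the sum of the products $\ell_{q,i}\ell_{q,j}$, $i\ne j$, and $\sigma^2$ by $CT^{-1}\sum_t|s(t)|^2$. Independence of sources and domains gives
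$$\mathbb E\{\sigma^2\theta;\mathcal A\}=O(T^{1-r})=O(T^{-b}).$$

*Step 3: the leading term.* The function $M_i$ is smooth near $R^\star$, and $\mathcal A$ holds when $R$ is near $R^\star$. By (22), $M_i(R)\le C\sigma^2$ on $\mathcal A$. Therefore
$$|M_i(R)1_{\mathcal A}-M_i(R^\star)-\nabla M_i(R^\star)\cdot\delta R|\le C\min(\|\delta R\|,\|\delta R\|^2)\le C\|\delta R\|^b .$$
The linear term has mean zero. For independent centered variables and $1\le b\le2$, the von Bahr–Esseen inequality [19] states that $\mathbb E|\sum\xi_t|^b\le2\sum\mathbb E|\xi_t|^b$. It gives $\mathbb E\|\delta R\|^b=O(T^{1-b})$.

With (10) and Step 2,
$$\mathbb E\{L_i;\mathcal A\}=M_i(R^\star)/T+O(T^{-b}). \tag{25}$$
Adding (24) proves (12). ∎

## APPENDIX D: NECESSITY OF THE MOMENT CONDITION

This appendix proves Theorem 3.

*Step 1: a non-identifiable neighbor.* We construct vectors $v_q$, each supported on one block and nonzero in exactly $k$ domains, and an invertible $G$, such that $R_q'=R_q^\star+v_qv_q^\top$ satisfies
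$$GR_q'G^\top=R_q'\ \text{ for all }q,\qquad\{GP_iG^{-1}\}_i\ne\{P_i\}_i. \tag{26}$$

For one-dimensional sources, two variance profiles are proportional outside some $k$ domains. By minimality of $k$, the proportion fails in each of these. Restore it there by increasing one of the two variances. Take for $G$ the rotation by $\pi/4$ of these two sources, in coordinates where their profiles are equal.

For a general pattern, suppose $m_1\ge m_2$. Divide the coordinates into groups: the first $m_2$ coordinates of source 1, called group $a$; the rest of source 1, if any; and the sources $2,\dots,n$. Use $k$ equal domains with each of the following four covariances:

1. The identity.
2. A positive diagonal matrix whose entries are distinct, except that groups $a$ and $2$ carry the same list.
3. The identity plus an all-ones diagonal block on each group.
4. $I-vv^\top$, where $|v|=1/2$ and $v$ is constant on source 1 and zero elsewhere.

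Suppose that $XR$ is symmetric for all four types $R$. By type 1, $X$ is symmetric, so it commutes with the other three. By type 2, its only nonzero group blocks are those on the diagonal and those linking $a$ and $2$, and all of them are diagonal matrices. By type 3, each of these blocks is scalar. By type 4, $Xv$ is proportional to $v$. This removes the linking blocks and makes $X$ scalar on source 1.

Thus any subfamily containing all four types is identifiable. Without type 4, the linking blocks survive, so the redundancy is exactly $k$. Take $v_q=v$ in the domains of type 4, and let $G$ rotate groups $a$ and $2$ into each other by $\pi/4$. Then (26) holds.

*Step 2: the source laws.* We may assume $\varepsilon<1$. Put $\kappa=\varepsilon/(3k)$. Choose admissible sample sizes $T_j$ with $T_1$ large and $T_{j-1}\le T_j^{\kappa/2}$, and set
$$b_j=T_j^{1-p/2-\kappa},\qquad\beta_j=\sum_{l\ge j}b_l,\qquad\eta_j=T_j^{\kappa-1/2}.$$
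In a domain with $v_q\ne0$, define a symmetric scalar variable $\xi$ as follows. With probability $\pi_j=b_j/(w_qT_j(1+\beta_j))$, it has *level* $j$, which means that $\xi^2/(w_qT_j)$ is uniform on $[1+\beta_j-2\eta_j,\,1+\beta_j+2\eta_j]$. With the remaining probability, $\xi=0$. Then
$$\mathbb E\xi^2=\beta_1,\qquad\mathbb E|\xi|^p\le C\sum_jT_j^{-\kappa}<\infty .$$
For $t\in\mathcal D_q$, let
$$s(t)=g(t)+\xi(t)v_q,\qquad g(t)\sim\mathcal N(0,\,R_q^\star-\beta_1v_qv_q^\top),$$
with all variables independent. For large $T_1$, the Gaussian covariance is positive definite and block diagonal. So (I) holds, with covariances $R^\star$ and finite moments of order $p$.

Let $T=T_j$, with $j$ large, and $\nu=n_q$. Since $\nu\sum_{l\ge j}\pi_l\le\beta_j\to0$, the domain contains exactly one sample of level $j$ and none of higher level with probability at least $cb_j$.

Given this event, the other samples satisfy $\xi^2\le CT_{j-1}$. Their contribution to $\nu^{-1}\sum_t\xi(t)^2$ has mean $\beta_1-\beta_j+O(1/T)$ and standard deviation $O(T_{j-1}/\sqrt T)=o(\eta_j)$. The uniform law of the level-$j$ sample then gives
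$$\Big|\nu^{-1}\sum_t\xi(t)^2-1-\beta_1\Big|\le T^{-1/2} \tag{27}$$
with conditional probability at least $cT^{-\kappa}$. Let $\mathcal E$ be the event that (27) holds in all $k$ domains. Then
$$\mathbb P(\mathcal E)\ge cT^{-k(p/2-1)-2\varepsilon/3}. \tag{28}$$

*Step 3: the error on $\mathcal E$.* Condition on values of the $\xi(t)$ in $\mathcal E$. By rotation invariance of the Gaussian sample, $\nu S_q$ has the law of
$$\sum_{t<\nu}g_tg_t^\top+(g_\nu+av_q)(g_\nu+av_q)^\top,\qquad a^2=\sum_t\xi(t)^2 .$$
By (27), $V_q=\sqrt T(S_q-R_q')$ is the sum of a centered, rescaled Wishart matrix and an independent matrix of norm at most $C(1+|g_\nu|^2)$. By Scheffé's lemma, the Wishart density converges in $L^1$ to a nondegenerate Gaussian density on the symmetric matrices.

Let $\mathcal V$ be the bounded set of symmetric families with $\|R_q'^{-1/2}V_qR_q'^{-1/2}\|<1$ for all $q$. Restricting to $|g_\nu|\le1$ in every domain, we obtain, uniformly over Borel sets $B\subset\mathcal V$,
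$$\mathbb P\{V\in B\mid\mathcal E\}\ge c\operatorname{vol}(B)-o(1). \tag{29}$$

By (26), the map $V_q\mapsto GV_qG^\top$ preserves $\mathcal V$ and volume. Also by (26), there is $\delta_0>0$ such that a family $\hat P$ and its conjugate $G\hat PG^{-1}$ cannot both be within $\delta_0$ of $P$, under any labelings. By equivariance, the estimate is therefore at distance at least $\delta_0$ from $P$ on at least half of $\mathcal V$.

On that half, $\langle S_q\rangle\succeq\langle R_q'\rangle/2$ for large $T$, so $\sum_iL_i\ge c$. Now (28) and (29) give (13) for all large $j$.

For (14), choose $\delta_1$ in Appendix C smaller than half of every nonzero $|v_q|^2$. For large $T$, the event $\{V\in\mathcal V\}$ is contained in $\mathcal A^c$. The lower bound just obtained therefore adds to (25). ∎

## APPENDIX E: THE WEIGHTED ESTIMATOR

This appendix proves Theorem 4. Put $\varphi(s)=(1+|As|^2/\tau^2)^{-1}$. Then $\varphi\le1$ and $\varphi(s)|s|^2\le C\tau^2$. The Hessian of $\varphi$ is uniformly $O(\tau^{-2})$. In source coordinates, the matrices (15) are
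$$\tilde S_q=\frac1{n_q}\sum_{t\in\mathcal D_q}\varphi(s(t))\,s(t)s(t)^\top .$$
Let $V=(\operatorname{off}\tilde S_q)_q$.

*Step 1: moments of $V$.* For $i\ne j$, let $s^i$, $s^j$ and $s^{ij}$ denote $s$ with the indicated blocks set to zero. By independence and zero means,
$$\mathbb E\{\varphi(s)s_is_j^\top\}=\mathbb E\big\{\big(\varphi(s)-\varphi(s^i)-\varphi(s^j)+\varphi(s^{ij})\big)s_is_j^\top\big\}.$$
The second difference is at most $C|s_i||s_j|/\tau^2$ in modulus, and $\mathbb E|s_i|^2|s_j|^2<\infty$. Hence $\sqrt T\,\mathbb EV=O(T^{-1/6})$.

By dominated convergence, the covariance of $\sqrt TV$ tends to its value for $\varphi=1$. In that case, $(R_q^{\star-1/2}V_qR_q^{\star-1/2})_q$ is standard in the sense of Section III-C.

Fix $t$, and write $V=V'+V''$, where $V''$ is the contribution of sample $t$. Then $V'$ is independent of $s(t)$, and $\sqrt TV'$ has the same limiting first two moments as $\sqrt TV$. Moreover,
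$$T\,\mathbb E\{|s(t)|^2\|V''\|^2\}\le\frac{C\tau^2}T\sum_{i\ne j}\mathbb E|s_i|^2|s_j|^2\to0 .$$
Let $\Lambda_i(V)=[E^\circ,P_i]$ be the linear map of Section III computed at $R^\star$. Averaging over $t$, we obtain
$$\sum_t\mathbb E|A\Lambda_i(V)s(t)|^2\to M_i(R^\star),\qquad\sum_t\mathbb E\{\|V\|^2|s(t)|^2\}=O(1). \tag{30}$$

*Step 2: the exceptional event.* Let $\mathcal B$ be the event that $\|\tilde S_q-\mathbb E\tilde S_q\|\le T^{-1/12}$ for all $q$. The entries of the summands are bounded by $C\tau^2$ and have variance at most $C\tau^2$. Bernstein's inequality gives $\mathbb P(\mathcal B^c)\le Ce^{-cT^{1/6}}$.

One sample changes $\tilde S_q$ by $O(T^{-1/3})$. Applying the same inequality without sample $t$, at half the threshold, gives
$$\mathbb E\{1+|s(t)|^2;\mathcal B^c\}\le Ce^{-cT^{1/6}}.$$
Condition (4) for the weighted matrices implies $\sum_t\varphi(s(t))|\hat x_i(t)|^2\le4T\tau^2$. Thus $|\hat x_i(t)|^2\le4T(\tau^2+|x(t)|^2)$. We also have $\|V\|\le C\tau^2$. So $\mathcal B^c$ contributes $o(1)$ both to $T\,\mathbb EL_i$ and to (30).

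*Step 3: conclusion.* By dominated convergence, $\mathbb E\tilde S_q\to R_q^\star$. On $\mathcal B$, therefore, $\tilde S_q\to R_q^\star$ uniformly. Proposition 1 is deterministic, so it applies to $\tilde S$ for large $T$. By (8) and the continuity of the linearization in $R$,
$$\|\hat P_i-P_i-\Lambda_i(V)\|\le\epsilon_T\|V\|\quad\text{on }\mathcal B,$$
with deterministic $\epsilon_T\to0$. Since $TL_i=\sum_t|A(\hat P_i-P_i)s(t)|^2$, the theorem follows from (30) and the triangle inequality in $L^2$. ∎
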